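# LIPSCHITZ DECISION PROCEDURES FOR FINITE DECISION PROBLEMS UNDER COMPLETE IGNORANCE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subject of this paper is the sensitivity of a decision in a finite game against Nature to errors in the losses. Atkinson, Church and Harris [1], building on Milnor [10] and Chernoff [3], listed eight properties for a decision procedure and proved that an iterated minimax regret procedure has them all. The eighth is continuity in the loss matrix. We show that their procedure is not Lipschitz continuous for any choice of its parameters, and we construct one which has all eight properties and is Lipschitz continuous.

The new procedure is also admissible in a uniform sense, and its maximum regret is within any prescribed factor $1+\epsilon$ of the minimax regret. Its Lipschitz constant is $1/\epsilon$ times a number depending only on the smaller dimension of the matrix. The order $1/\epsilon$ is best possible. The precise statement is Theorem 2.

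Efron [4] extended the procedure of [1] to closed bounded convex $S$-games, and Nordbrock [11] gave conditions under which it keeps the eight properties in more general problems. Lipschitz rules for choosing a point from a convex set are also known, notably the Steiner point (see Przesławski and Yost [12]) and Shvartsman's analogue for finite dimensional sets in a Banach space [14]. Our use of centroids and of induction on dimension follows that tradition. Those rules, however, do not choose admissible points, and the admissible points need not form a convex set. We know of no earlier Lipschitz procedure with the eight properties.

The problems are described as follows. There are $m$ decisions and $n$ states of Nature, and the losses form an $m\times n$ matrix $A$. A mixed strategy is a probability vector $p$ on the decisions, and its loss vector is $pA$. The loss vectors fill the convex hull $C(A)$ of the rows. The simplex of prior distributions on the states is denoted by $\Xi$. A loss vector $x$ is *admissible* if no other $y\in C(A)$ satisfies $y\le x$. The matrix $E_A$ consists of the rows which are admissible extreme points of $C(A)$. For vectors, matrices and functions, $\|\cdot\|$ is the supremum norm.

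**2. Description of loss functions.** It will be convenient to allow any non-empty set $S$ of states. Let $B(S)$ be the space of bounded real functions on $S$. We identify numbers with constant functions and write $\operatorname{osc}u=\sup u-\inf u$. A *problem* on $S$ is a non-empty compact convex set $C\subset B(S)$. We regard $C(A)$ as a problem on $\Xi$ by identifying a vector $x$ with the function $\xi\mapsto\xi\cdot x$. This preserves order, suprema and infima.

For a problem $C$ put
$$F_C(x)=\min_{c\in C}\sup(c-x),\qquad C^+=\{x:F_C(x)\le0\}.$$
Thus $x\in C^+$ means that $x\ge c$ for some $c\in C$. The function $F_C$ is convex, and $F_C(y)-F_C(x)$ lies between $\inf(x-y)$ and $\sup(x-y)$. In particular $F_C$ is 1-Lipschitz, $F_C(x+a)=F_C(x)-a$ for constants $a$, and
$$\|x-y\|\le\operatorname{osc}(x-y)+|F_C(x)-F_C(y)|.\tag{1}$$

For problems on the same set let $d(C,C')=\sup_x|F_C(x)-F_{C'}(x)|$. Then $d(C,C')\le\delta$ if and only if $C+\delta\subset C'^+$ and $C'+\delta\subset C^+$. Hence $d$ is at most the Hausdorff distance, and $d(C(A),C(A'))\le\|A-A'\|$.

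If $\pi:S'\to S$ is onto, write $\pi^*x=x\circ\pi$. Passing from $C$ to $\pi^*C$ merely duplicates states. It preserves $d$, and $F_{\pi^*C}(\pi^*x)=F_C(x)$.

Let $v_C$ be the pointwise minimum of the functions in $C$. The maximum regret of $x$ and the minimax regret are
$$r_C(x)=\sup(x-v_C)=\max_{y\in C}\sup(x-y),\qquad z_C=\min_{x\in C}r_C(x).$$
The second formula for $r_C$ shows that, for a matrix, these are the usual quantities.

Let $0<\alpha\le1$ and $\rho\ge0$. We call $x\in B(S)$ *$(\alpha,\rho)$-proper* for $C$ if $|F_C(x)|\le\rho$ and
$$F_C(y)+\sup(y-x)\ge\alpha\operatorname{osc}(y-x)-\rho\qquad\text{for all }y\in B(S).\tag{2}$$
Directly from the definition, if $x$ is $(\alpha,\rho)$-proper for $C$, then for any $x'$ and $C'$,
$$x'\text{ is }\bigl(\alpha,\ \rho+3\|x-x'\|+d(C,C')\bigr)\text{-proper for }C'.\tag{3}$$
When $\rho=0$ we say *$\alpha$-proper*. This is equivalent to
$$x\in C^+,\qquad \sup(y-x)\ge\alpha\operatorname{osc}(y-x)\quad\text{for all }y\in C.\tag{4}$$
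Indeed, the inequality in (4) reads $(1-\alpha)\sup(y-x)+\alpha\inf(y-x)\ge0$, so it extends to $C^+$. Applying it to $y+F_C(y)$ gives (2) with $\rho=0$, and taking $y=x$ there gives $F_C(x)=0$. The converse is immediate.

By (4), the only $y\in C$ with $y\le x$ is $x$ itself. So an $\alpha$-proper point belongs to $C$. It satisfies $\sup(x-y)\le\alpha^{-1}\sup(y-x)$ for all $y\in C$.

For $0<\eta\le\frac12$ let
$$N_\eta=\{u:\inf u\ge-\eta\operatorname{osc}u\}=\{u:(1-\eta)\inf u+\eta\sup u\ge0\}.$$
This set increases with $\eta$. It is preserved by multiplication by non-negative numbers and by addition of non-negative functions. Moreover, for $\eta\le\frac14$,
$$N_\eta+N_\eta\subset N_{2\eta}.\tag{5}$$
For if $u,v\in N_\eta$ and $a=\operatorname{osc}u\ge\operatorname{osc}v$, then $\inf(u+v)\ge-2\eta a$ and $\sup(u+v)\ge\sup u+\inf v\ge(1-2\eta)a$.

A *$k$-flat* is an affine subspace of $B(S)$ of dimension $k+1$ which is invariant under addition of constants. A flat $X$ *$\eta$-carries* $C$ if
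$$C\subset(X\cap C^+)+N_\eta .$$
The same inclusion then holds with $C^+$ on the left. Informally, one can gain by leaving $X$ only at the price of a much larger loss in some other state. A flat which contains $C$ carries it, and $C(A)$ lies in a $j$-flat with $j\le\min(m,n)-1$.

**3. Stronger properties for decision procedures.** A decision procedure assigns to each matrix $A$ a set $Q(A)$ of optimal loss vectors. The requirements of [1] are these.

*Property* 1. $\emptyset\ne Q(A)\subset C(A)$.

*Property* 2. Permuting the rows leaves $Q(A)$ unchanged, and permuting the columns permutes its coordinates in the same way.

*Property* 3. The members of $Q(A)$ are admissible.

*Property* 4. $Q(A)$ is convex.

*Property* 5. If each row $x$ is replaced by $\lambda x+c$, where $\lambda>0$ and $c\in\mathbb R^n$, then $Q(A)$ is replaced by $\lambda Q(A)+c$.

*Property* 6. If deleting certain columns does not alter the convex hull $C(A^T)$ of the columns, its effect on $Q(A)$ is to delete the same coordinates.

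*Property* 7. $Q(A)$ is determined by $C(E_A)$.

*Property* 8. If $A_j\to A$ and $x_j\in Q(A_j)$, all limit points of $\{x_j\}$ lie in $Q(A)$.

We add three more. The number 9 is skipped because [1] uses it for a postulate of Chernoff.

*Property* 3′. There is an $M$, depending only on $\min(m,n)$, such that $\max_j(x_j-y_j)\le M\max_j(y_j-x_j)$ for all $x\in Q(A)$ and $y\in C(A)$.

*Property* 8′. $Q(A)$ is a single point $x(A)$, and there is an $L$, depending only on $\min(m,n)$, such that $\|x(A)-x(A')\|\le L\|A-A'\|$ for all $m\times n$ matrices $A,A'$.

*Property* 10 (with tolerance $\epsilon$). Every $x\in Q(A)$ satisfies $r_{C(A)}(x)\le(1+\epsilon)z_{C(A)}$.

Property 3′ implies Property 3. It is a uniform version of Geoffrion's proper efficiency [6]. Property 8′ implies Property 8. No modulus of continuity of smaller order is possible, since by Property 5 adding $\delta$ to every loss moves $x(A)$ by $\delta$.

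We recall the procedure of [1]. Fix a positive non-increasing sequence $\epsilon_h\to0$ and put $Q_1=C(A)$. Let $v_h$ be the vector of coordinatewise minima over $Q_h$, and set
$$z_h=\min_{x\in Q_h}\|x-v_h\|,\qquad Q_{h+1}=\{x\in Q_h:\|x-v_h\|\le z_h+\epsilon_hz_1\}.$$
The sets $Q_h$ shrink to a single point, which is the one selected. This procedure has Properties 1 through 8, and Property 10 with tolerance $\epsilon_1$.

**THEOREM 1.** (i) *Whatever the sequence $\{\epsilon_h\}$, the procedure of* [1] *is not Lipschitz continuous on the $4\times2$ matrices.*

(ii) *If a procedure has Properties* 1, 3, 8′ *and* 10, *with $0<\epsilon\le\frac18$, then its Lipschitz constant on the $4\times3$ matrices is at least $1/(8\epsilon)$.*

**PROOF.** (i) Put $g_c(t)=(t-c)^+/(1-c)$ and fix $0<c<\frac14$. For small $\kappa>0$ consider the matrix with rows $(t,-t+f(t))$, where $t=-1,c,2c,1$. Call it $A$ when $f=\kappa g_c$ and $A'$ when $f=\kappa g_{2c}$. Then $\|A-A'\|\le2\kappa c$. In this proof the $O$-terms refer to $\kappa\to0$, with $c$ and $\{\epsilon_h\}$ fixed.

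For either matrix the admissible points of $Q_h$ form an arc $\{(t,-t+f(t)):a_h\le t\le b_h\}$, which determines $v_h$ and $z_h$. Put $t_h=\frac12(a_h+b_h-f(b_h))$. As long as $a_h,t_h<c$, the minimum defining $z_h$ is attained at $t_h$, and
$$[a_{h+1},b_{h+1}]=[a_h,b_h]\cap[t_h-\epsilon_hz_1,\ t_h+\epsilon_hz_1].\tag{6}$$
Here $[a_1,b_1]=[-1,1]$ and $z_1=1-\kappa/2$. Over any fixed number of steps, induction shows that $a_h,b_h,t_h$ are within $O(\kappa)$ of their values for $\kappa=0$. In particular $t_h=O(\kappa)$ and (6) applies. The first step with $\epsilon_h<c$ produces an interval centred at $t_h$ on which $f=0$. All later intervals have the same centre, and this is the first coordinate of the selected point.

During any initial steps with $\epsilon_h\ge1$ we have $f(b_h)=\kappa+O(\kappa^2)$ for both matrices. So at the first $h$ with $\epsilon_h<1$ the two values of $t_h$ differ by $O(\kappa^2)$.

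Now let $r<1$ be a value which the sequence takes exactly $p$ times, and let $T$ be the value of $t_h$ at its first occurrence. By (6), after $i$ of these $p$ steps the interval is $[T-rz_1,\,T+rz_1-\gamma_i]$ and the new $t_h$ is $T-\gamma_{i+1}$. The non-decreasing sequence $\gamma_i$ is given by
$$\gamma_1=0,\qquad\gamma_{i+1}=\tfrac12\bigl(\gamma_i+f(T+rz_1-\gamma_i)\bigr).$$
These steps therefore lower $t_h$ by $(1-2^{-p})f(r)+O(\kappa^2)$. Summing over the distinct values $r\in[c,1)$ of the sequence, we obtain
$$x_1(A')-x_1(A)=\kappa\sum_r(1-2^{-p(r)})\bigl(g_c(r)-g_{2c}(r)\bigr)+O(\kappa^2).$$
All terms of the sum are non-negative, and those with $2c\le r\le\frac12$ are at least $c/4$. If there are $J$ of the latter, letting $\kappa\to0$ shows that any Lipschitz constant is at least $J/8$. Finally, $J\to\infty$ as $c\to0$.

(ii) We use the matrices by which [1] shows that minimax regret is discontinuous. For $t\ge0$ let $A_t$ have rows $(2,0,2)$, $(2,2,0)$, $(1,1,1)$, $(0,1+t,1+t)$. The column minima are $0$. If $x=pA_t$, then $\frac12(x_2+x_3)=1+tp_4$, so the minimax regret is $1$.

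For $t=4\epsilon$, Property 10 forces $p_4\le\frac14$, whence $x_1\ge\frac34$. For $t=0$, admissibility forces $p_3=0$ and $p_1p_2=0$. Then $\max(x_2,x_3)=1+x_1/2$, whence $x_1\le2\epsilon\le\frac14$. Thus a change of $4\epsilon$ in the matrix moves $x_1$ by at least $\frac12$. ∎

A positively homogeneous map which is uniformly continuous is Lipschitz. So the procedure of [1] is not even uniformly continuous on the set of all $4\times2$ matrices.

We turn to the new procedure. Two general results on convexity which it needs are given in the Appendix as Theorems A and B. Put
$$\alpha_k=\frac1{3\cdot48^k\,(k+1)!},\qquad\eta_k=\frac{\alpha_k}2 .$$
Let $\mathcal U_k$ be the class of problems, on any set of states, which are $\eta_j$-carried by a $j$-flat for some $j\le k$. This class is closed under the operations $C\mapsto\lambda\pi^*C+c$, where $\pi:S'\to S$ is onto, $\lambda>0$ and $c\in B(S')$.

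By induction on $k$ we shall define $s(C)$ for $C\in\mathcal U_k$, and find a constant $L_k$, so that:

(a) $s(C)$ is $\alpha_k$-proper for $C$;

(b) $\|s(C)-s(C')\|\le L_k\,d(C,C')$ whenever $C,C'\in\mathcal U_k$ have the same set of states;

(c) $s(\lambda\pi^*C+c)=\lambda\pi^*s(C)+c$.

From now on, constants implied by $O(\cdot)$ depend on $k$ alone.

**LEMMA 1.** *Let the flat $X$ $\eta$-carry $C$.*

(i) *If $x$ is $(\alpha,\rho)$-proper for $C$ and $\eta\le\alpha/2$, then $x$ is within $2\rho/\alpha$ of $X$.*

(ii) *Let $3\eta\le\beta\le1$. If $x\in X\cap C^+$ and $\sup(z-x)\ge\beta\operatorname{osc}(z-x)$ for all $z\in X\cap C^+$, then $x$ is $(\beta/3)$-proper for $C$.*

**PROOF.** (i) Since $x+\rho\in C^+$, we can write $x+\rho=z+u$ with $z\in X\cap C^+$ and $u\in N_\eta$. Taking $y=z$ in (2) gives
$$\alpha\operatorname{osc}u-\rho\le\sup(z-x)=\rho-\inf u\le\rho+\eta\operatorname{osc}u.$$
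Hence $\operatorname{osc}(x-z)\le4\rho/\alpha$. It remains to add a suitable constant to $z$.

(ii) Write $y\in C$ as $z+u$ in the same way, and put $v=z-x$. Then
$$\sup(y-x)\ge\sup v+\inf u\ge\beta\operatorname{osc}v-\eta\operatorname{osc}u,$$
$$\sup(y-x)\ge\sup u+\inf v\ge(1-\eta)\operatorname{osc}u-(1-\beta)\operatorname{osc}v.$$
Averaging with weights $1-2\beta/3$ and $2\beta/3$ gives $\sup(y-x)\ge(\beta/3)(\operatorname{osc}u+\operatorname{osc}v)$. This implies (4) with $\alpha=\beta/3$. ∎

To start the induction, let the 0-flat $X$ $\eta_0$-carry $C$, and let $s(C)$ be the point of $X$ at which $F_C=0$. Lemma 1(ii) with $\beta=1$ gives (a). Suppose $s(C')$ is obtained likewise from $X'$, and put $\delta=d(C,C')$. By (3) and Lemma 1(i), $s(C)$ is within $6\delta$ of $X'$. By (1), $\|s(C)-s(C')\|\le13\delta$. This proves (b) and shows that the choice of $X$ is immaterial. Statement (c) is clear.

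Now let $k\ge1$ and suppose that $s$ has been defined on $\mathcal U_{k-1}$. Write $\alpha=\alpha_{k-1}$ and $L=L_{k-1}$. We first extend $s$ approximately, by a version of McShane's formula [9] which respects duplication of states.

A *comparison* for a problem $C$ on $S$ is a pair $(\pi_0,C_0)$, where $\pi_0:S_0\to S$ is onto and $C_0\in\mathcal U_{k-1}$ is a problem on $S_0$. Its *error* is $e_0=d(\pi_0^*C,C_0)$. Comparisons exist, since one-point problems belong to $\mathcal U_0$. Taking infima over all comparisons, define
$$w(C)=\inf e_0,\qquad\phi_C(t)=\inf\{s(C_0)(t_0)+Le_0:\ \pi_0(t_0)=t\}.$$

**LEMMA 2.** *The function $\phi_C$ is bounded and is $(\alpha,(3L+1)w(C))$-proper for $C$. If $C\in\mathcal U_{k-1}$, then $w(C)=0$ and $\phi_C=s(C)$. Furthermore,*
$$|w(C)-w(C')|\le d(C,C'),\qquad\|\phi_C-\phi_{C'}\|\le L\,d(C,C'),\tag{7}$$
$$w(\lambda\pi^*C+c)=\lambda w(C),\qquad\phi_{\lambda\pi^*C+c}=\lambda\pi^*\phi_C+c.\tag{8}$$

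**PROOF.** Given two comparisons $(\pi_0,C_0)$ and $(\pi_1,C_1)$, form the set
$$S_2=\{(t_0,t_1):\pi_0(t_0)=\pi_1(t_1)\}.$$
It projects onto both $S_0$ and $S_1$. Transferred to $S_2$ by these projections, $C_0$ and $C_1$ are at distance at most $e_0+e_1$. By (b) and (c),
$$|s(C_0)(t_0)-s(C_1)(t_1)|\le L(e_0+e_1)\qquad\text{on }S_2.$$
Together with the definition of $\phi_C$, this yields, for every comparison,
$$\|\pi_0^*\phi_C-s(C_0)\|\le Le_0.\tag{9}$$
So $\phi_C$ is bounded. By (3), $\pi_0^*\phi_C$ is $(\alpha,(3L+1)e_0)$-proper for $\pi_0^*C$. Restricting (2) to functions of the form $\pi_0^*y$ gives the same statement for $\phi_C$ and $C$. Now let $e_0$ tend to $w(C)$. If $C\in\mathcal U_{k-1}$, apply (9) to the comparison of $C$ with itself.

The problems $C$ and $C'$ have the same comparisons, with errors differing by at most $d(C,C')$. This proves (7).

In (8), the factor $\lambda$ and the term $c$ are handled by transforming the comparisons in the same way and using (c). It remains to treat $\pi:S'\to S$. A comparison for $\pi^*C$, composed with $\pi$, is a comparison for $C$ with the same error. Hence $w(C)\le w(\pi^*C)$ and $\pi^*\phi_C\le\phi_{\pi^*C}$. Conversely, a comparison $(\pi_0,C_0)$ for $C$ gives one for $\pi^*C$ with the same error, by transferring $C_0$ to $\{(t',t_0):\pi(t')=\pi_0(t_0)\}$. With (c), this gives the reverse inequalities. ∎

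If $C\in\mathcal U_k$ and $w(C)=0$, we put $s(C)=\phi_C$. This agrees with the previous definition on $\mathcal U_{k-1}$ and satisfies (a).

Suppose instead that $C\in\mathcal U_k$ and $w=w(C)>0$. Then some $k$-flat $X$ $\eta_k$-carries $C$. Let $W=X-X$, and let $K$ be the set of linear functionals $\xi$ on $W$ such that $\xi(u)\le\sup u$ for all $u\in W$. By the Hahn–Banach theorem, $\max_{\xi\in K}\xi(u)=\sup u$. Hence $K$ is a convex body in the $k$-dimensional hyperplane $\xi(1)=1$.

Let $\mu(u)$ and $|u|$ be the mean and standard deviation of $\xi(u)$ when $\xi$ is uniformly distributed on $K$. By Theorem A(i),
$$|u|\le\sup u-\mu(u)\le(k+1)|u|,\qquad 2|u|\le\operatorname{osc}u\le2(k+1)|u|.\tag{10}$$
Thus $|\cdot|$ is a Euclidean norm on $W/\mathbb R$, the space $W$ modulo constants, and $X/\mathbb R$ is a Euclidean affine space of dimension $k$.

Put $\gamma=\alpha/4$ and $\beta=\gamma/(4k+4)=3\alpha_k$. Choose $o\in X$ and define
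$$G(x)=F_C(x)+(1-\gamma)\sup(x-\phi_C)+\gamma\mu(x-o),\qquad x\in X.$$
This function is convex and is unchanged when a constant is added to $x$, so it is a function on $X/\mathbb R$. A different $o$ changes $G$ only by a constant. With the rule $\sigma$ of Theorem B, we define $s(C)$ to be the representative of the class $\sigma_{\gamma/2}(G)$ at which $F_C=0$. Lemma 3 shows that Theorem B applies, and Lemma 4 shows that $X$ is unique.

Let $P$ be the set of $x\in X\cap C^+$ such that $\sup(z-x)\ge\beta\operatorname{osc}(z-x)$ for all $z\in X\cap C^+$. By Lemma 1(ii), the points of $P$ are $\alpha_k$-proper for $C$. We shall also use the sublinear function $q(u)=(1-\gamma)\sup u+\gamma\mu(u)$ on $W$. By (10),
$$(1-\gamma)\sup u+\gamma\inf u\le q(u)\le\sup u-\gamma|u|.\tag{11}$$

**LEMMA 3.** *In the terminology of the Appendix, $G$ is $(\gamma/2)$-coercive, and its $(\gamma/2)$-stationary points satisfy $\operatorname{osc}(x-\phi_C)=O(w)$. Moreover $s(C)\in P$, so that* (a) *holds, and*
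$$\|s(C)-\phi_C\|=O(w).\tag{12}$$

**PROOF.** By Lemmas 2 and 1(i) we may choose $o$ with $\|o-\phi_C\|=O(w)$. Then $G(o)=O(w)$. By (2) and (10),
$$\begin{aligned}G(x)&=F_C(x)+\sup(x-\phi_C)-\gamma\bigl[\sup(x-\phi_C)-\mu(x-o)\bigr]\\&\ge(\alpha-\gamma)\operatorname{osc}(x-o)-O(w)\ \ge\ 6\gamma|x-o|-O(w).\end{aligned}$$
This proves coercivity. A stationary point has $G(x)\le G(o)+(\gamma/2)|x-o|$, so $|x-o|=O(w)$ and $\operatorname{osc}(x-\phi_C)=O(w)$. Now (12) follows from (1).

Let $x=s(C)$ and $z\in X\cap C^+$. Since $F_C(z)\le0=F_C(x)$,
$$-(\gamma/2)|z-x|\le G(z)-G(x)\le q(z-x)\le\sup(z-x)-\gamma|z-x|.$$
By (10), $\sup(z-x)\ge\beta\operatorname{osc}(z-x)$. ∎

The flat $X$ may turn rapidly as $C$ varies, but the next lemma bounds its rate of turning by $O(1/w)$. This will be enough, because by Lemma 3 only a region of size $O(w)$ matters.

**LEMMA 4.** *Let $C$ and $X$ be as above. Let the $k$-flat $X'$ $\eta_k$-carry a problem $C'$ on the same set of states, and put $W'=X'-X'$ and $\delta=d(C,C')$. Then $s(C)$ is within $O(\delta)$ of $X'$, and there is a linear map $T:W\to W'$ with*
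$$T1=1,\qquad\|Tu-u\|\le\theta|u|,\qquad\theta=O(\delta/w).\tag{13}$$
*In particular, $X'=X$ if $\delta=0$.*

**PROOF.** We first show that
$$C\subset P+N_{\eta_{k-1}}.\tag{14}$$
Given $z\in X\cap C^+$, let $x$ minimize $q(x-z)$ over $X\cap C^+$. The minimum is attained, by (11), because this set is closed and its members are uniformly bounded below. For $y\in X\cap C^+$ we have $q(y-x)\ge q(y-z)-q(x-z)\ge0$. So $x\in P$, by (10) and (11). Also $q(x-z)\le0$, which by (11) gives $z-x\in N_\gamma$. Therefore $C\subset P+N_\gamma+N_{\eta_k}$. Since $\eta_k\le\gamma$ and $2\gamma=\eta_{k-1}$, (14) follows from (5).

Next we show that $P$ is not thin in any direction. Put $x_0=s(C)$, let $e$ be a unit vector of $W/\mathbb R$, and set
$$\rho=(k+1)\sup_{x\in P}|\langle x-x_0,e\rangle|,\qquad Y=\{x\in X:\langle x-x_0,e\rangle=0\}.$$
Then $Y$ is a $(k-1)$-flat, and by (10) each point of $P$ is within $\rho$ of $Y$ in the supremum norm. Define the problems
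$$C_1=\{y-\rho:\ y\in Y,\ \operatorname{dist}(y,C)\le\rho\},\qquad C_2=\operatorname{conv}(C\cup C_1).$$
Since $C_1+2\rho\subset C^+$, we have $d(C,C_2)\le2\rho$. Since $P\subset C$, each point of $P$ is greater than or equal to some point of $C_1$. So (14) gives $C\subset C_1+N_{\eta_{k-1}}$. As $C_1$ is convex and $N_{\eta_{k-1}}$ is closed under non-negative multiples, it follows that $C_2\subset C_1+N_{\eta_{k-1}}$. Thus $Y$ $\eta_{k-1}$-carries $C_2$. Consequently $C_2\in\mathcal U_{k-1}$ and $w\le2\rho$.

This holds for every $e$. By the separation theorem, the closed convex hull of $\pm(P-x_0)$ in $W/\mathbb R$ contains the ball of radius $w/(2k+2)$ about $0$.

By (3) and Lemma 1(i), each point of $P$, including $x_0$, is within $2\delta/\alpha_k$ of $X'$. The function $u\mapsto\operatorname{dist}(u,W')$ is a seminorm on $W/\mathbb R$, and it is $O(\delta)$ on $P-x_0$. It is therefore $O(\delta/w)$ on the unit ball. Choose $u_1,\dots,u_k\in W$ orthonormal modulo constants, let $Tu_i$ be a point of $W'$ nearest to $u_i$, and put $T1=1$. This gives (13). ∎

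**LEMMA 5.** *The rule $s$ satisfies* (b) *and* (c) *on $\mathcal U_k$.*

**PROOF.** Let $C,C'\in\mathcal U_k$ and $\delta=d(C,C')$, and use primes for objects attached to $C'$. Estimate (12) holds trivially when $w=0$. So (7) and (12) give
$$\|s(C)-s(C')\|=O(w+\delta).$$
We may therefore assume $w>\Gamma\delta$, where $\Gamma$ is a large constant depending on $k$. Then $w/2\le w'\le2w$, and Lemma 4 applies with $\theta$ as small as we please. Since $|u|\le\|u\|$, the map $T$ is an isomorphism.

The convex body $\tilde K=\{\xi'\circ T:\xi'\in K'\}$ has support function $\sup Tu$. By (10) and (13), $|\sup Tu-\sup u|\le\theta(\sup u-\mu(u))$. Hence
$$(1-\theta)(K-\mu)\subset\tilde K-\mu\subset(1+\theta)(K-\mu).$$
Theorem A(ii) now gives
$$\mu'(Tu)=\mu(u)+O(\theta)|u|,\qquad(|Tu|')^2=(1+O(\theta))|u|^2.$$
By polar decomposition, the map $W/\mathbb R\to W'/\mathbb R$ induced by $T$ is within $O(\theta)$ of a linear isometry. Lift this isometry to a linear map $U:W\to W'$ by requiring $\mu'(Uu)=\mu(u)$. Then $U1=1$. By (10), $\|v\|\le|\mu'(v)|+(k+1)|v|'$ for $v\in W'$. Applying this to $v=Uu-Tu$ and using (13), we find $\|Uu-u\|=O(\delta/w)|u|$.

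In the definitions of $G$ and $G'$ take $o=s(C)$, and take $o'\in X'$ with $\|o-o'\|=O(\delta)$. Put $\psi(o+u)=o'+Uu$. This map induces an isometry of $X/\mathbb R$ onto $X'/\mathbb R$. The linear terms of $G$ and $G'\circ\psi$ coincide, so by (7),
$$|G'(\psi(x))-G(x)|\le(L+1)\delta+2\|\psi(x)-x\|=O(\delta)\Bigl(1+\frac{|x-o|}{w}\Bigr).$$
By Lemma 3 and (7), every $(\gamma/2)$-stationary point of $G$ or of $G'\circ\psi$ has $|x-o|=O(w)$. At all these points the two functions differ by $O(\delta)$. Parts (ii) and (iii) of Theorem B give $|\psi(s(C))-s(C')|'=O(\delta)$. Since $\psi(s(C))=o'$, it follows that $\operatorname{osc}(s(C)-s(C'))=O(\delta)$. Finally $F_C(s(C))=0$ and $|F_C(s(C'))|\le\delta$, so (1) proves (b).

When $w=0$, (c) follows from (8). When $w>0$, the map $x\mapsto\lambda\pi^*x+c$ takes $X$ onto the flat of the transformed problem. Since $\pi^*$ preserves suprema, it preserves $\mu$ and $|\cdot|$. The map therefore induces a similarity of ratio $\lambda$, and by (8) it multiplies $G$ by $\lambda$. Theorem B(ii) gives (c). ∎

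The induction is complete. To obtain Property 10 we precede $s$ by the first step of the procedure of [1]. Fix $0<\epsilon\le1$, and for a finite dimensional problem $C$ put
$$C^\epsilon=\{x\in C:r_C(x)\le(1+\epsilon)z_C\},\qquad\hat s(C)=s(C^\epsilon).$$
The mixing argument below is the standard one for sets of approximate minimizers; compare [13], Theorem 7.69.

**LEMMA 6.** *The rule $\hat s$ satisfies* (c). *Let $C$ and $C'$ be problems on the same set of states, each contained in a $j$-flat for some $j\le k$. Then, with $x=\hat s(C)$,*
$$\|\hat s(C)-\hat s(C')\|\le\frac{7L_k}{\epsilon}\,d(C,C'),\qquad\sup(x-y)\le\frac3{\alpha_k\epsilon}\sup(y-x)\quad(y\in C).\tag{15}$$

**PROOF.** The passage from $C$ to $C^\epsilon$ commutes with the operations in (c), which proves the first assertion.

Suppose that $y\in C$ and $r_C(y)\le(1+\epsilon)z_C+a$, where $a\ge0$. We claim that some $y_1\in C^\epsilon$ satisfies $y_1\le y+a/\epsilon$. We may assume $a>0$. Take $y^*\in C$ with $r_C(y^*)=z_C$, and put
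$$t=\frac a{a+\epsilon z_C},\qquad y_1=(1-t)y+ty^*.$$
Convexity of $r_C$ gives $y_1\in C^\epsilon$. Since $y^*-y\le y^*-v_C\le z_C$, we have $y_1-y\le tz_C\le a/\epsilon$, as claimed.

Let $\delta=d(C,C')$. Then $\|v_C-v_{C'}\|\le\delta$ and $|z_C-z_{C'}|\le2\delta$. Given $y'\in(C')^\epsilon$, choose $y\in C$ with $y\le y'+\delta$. The claim applies with $a=6\delta$ and gives $y_1\le y'+7\delta/\epsilon$. By symmetry $d(C^\epsilon,(C')^\epsilon)\le7\delta/\epsilon$, and (b) gives the first inequality.

For the second, let $a=\sup(y-x)$. If $a$ were negative, $y$ would belong to $C^\epsilon$ and dominate $x$, contrary to (a). So the claim applies, and
$$\sup(x-y)\le\sup(x-y_1)+\frac a\epsilon\le\frac1{\alpha_k}\Bigl(a+\frac a\epsilon\Bigr)+\frac a\epsilon\le\frac{3a}{\alpha_k\epsilon}.\qquad∎$$

**LEMMA 7.** *The procedure $Q(A)=\{\hat s(C(A))\}$ has Properties* 1 *through* 8, 3′, 8′ *and* 10.

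**PROOF.** Properties 1, 4 and 10 hold because $Q(A)$ is a single point of $C(A)^\epsilon$. Properties 3′ and 8′, and with them 3 and 8, follow from (15). Property 5 follows from (c).

Every point of $C(A)$ is greater than or equal to an admissible point. If an admissible point is written as a mixture of extreme points with positive weights, each of those points is admissible. Hence $C(A)^+=C(E_A)^+$. Two matrices with the same $C(E_A)$ thus give problems at distance $0$, and (15) yields Property 7.

Permuting rows does not change $C(A)$. For the operations on columns, let $Z=C(A^T)\subset\mathbb R^m$. Let $C_Z$ be the problem on $Z$ consisting of the functions $y\mapsto p\cdot y$, where $p$ is a mixed strategy. Choose a strategy $p$ which represents $\hat s(C_Z)$. The map $\pi(\xi)=A\xi$ takes $\Xi$ onto $Z$, and $\pi^*C_Z=C(A)$. By (c), $\hat s(C(A))=pA$. So the same strategy $p$ is optimal for every matrix whose columns have convex hull $Z$. Properties 2 and 6 follow. ∎

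Lemmas 6 and 7, with Theorem 1(ii), give the main result.

**THEOREM 2.** *There are constants $L_0,L_1,\dots$ such that, for every $0<\epsilon\le1$, some decision procedure $Q(A)=\{x(A)\}$ has Properties* 1 *through* 8 *and, in addition, the following. For all $m\times n$ matrices $A,A'$, with $k=\min(m,n)-1$,*
$$\|x(A)-x(A')\|\le\frac{7L_k}{\epsilon}\,\|A-A'\|,$$
$$\max_j\bigl(x_j(A)-y_j\bigr)\le\frac{3}{\alpha_k\epsilon}\max_j\bigl(y_j-x_j(A)\bigr)\qquad\text{for all }y\in C(A),$$
*and the maximum regret of $x(A)$ is at most $1+\epsilon$ times the minimax regret. The order $1/\epsilon$ of the Lipschitz constant cannot be improved, even for $4\times3$ matrices.*

By Lemma 6 the same bounds hold for all compact convex sets of loss functions of dimension at most $k$, on any set of states, with the Hausdorff distance in place of $\|A-A'\|$. The constants produced by the proof grow rapidly with $k$, and we have not determined their best order in $k$.

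## APPENDIX: SOME PROPERTIES OF CONVEX BODIES AND CONVEX FUNCTIONS

Let $E$ be a Euclidean affine space of dimension $k$, with distance $|x-y|$. Part (i) of the first theorem is known, and part (ii) is elementary.

**THEOREM A.** *Let $K\subset E$ be a convex body whose uniform distribution has mean $b$ and covariance $\Sigma$, and let $B$ be the unit ball.*

(i) $b+\Sigma^{1/2}B\subset K\subset b+(k+1)\Sigma^{1/2}B$.

(ii) *Let $K'$ be another convex body and let $0\le\theta<1$. Suppose that each of $K,K'$, when shrunk by the factor $1-\theta$ about a suitable one of its points, is contained in the other. If an affine function maps $K\cup K'$ into an interval of length $R$, then its means under the two uniform distributions differ by at most $k\theta R$, and its variances by at most $3k\theta R^2$.*

**PROOF.** Kannan, Lovász and Simonovits ([8], Theorem 4.1) prove (i) with the sharper factors $\sqrt{(k+2)/k}$ and $\sqrt{k(k+2)}$.

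In (ii), the volume of $K\cap K'$ is at least $(1-\theta)^k$ times the volume of either body. So the two distributions are at total variation distance at most $k\theta$. Shift the function so that its values lie in $[0,R]$, and compare the first two moments. ∎

**DEFINITION.** Let $G:E\to\mathbb R$ be convex and let $a>0$. We call $G$ *$a$-coercive* if $G(x)-a|x-o|\to\infty$ as $|x-o|\to\infty$, for a fixed $o\in E$. A point $x$ is *$a$-stationary* if $G(y)\ge G(x)-a|y-x|$ for all $y$. Equivalently, $G$ has a subgradient of length at most $a$ at $x$.

These are the points supplied by Ekeland's principle [5]. Their stability as a set was studied by Attouch and Riahi [2], and continuous dependence on a parameter by Georgiev [7]. We need a Lipschitz choice. Since the stationary points need not form a convex set, it cannot be obtained simply by averaging.

**THEOREM B.** *There are constants $\Lambda_k$ and a rule which assigns a point $\sigma_a(G)\in E$ to each $a$-coercive convex function $G$ on a $k$-dimensional Euclidean affine space $E$, with the following properties.*

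(i) *$\sigma_a(G)$ is $a$-stationary for $G$.*

(ii) *If $\psi$ is a similarity of $E$ onto $E'$ of ratio $\lambda$, and $G'\circ\psi-\lambda G$ is constant, then $\sigma_a(G')=\psi(\sigma_a(G))$.*

(iii) *If $G,G'$ are defined on the same space and $|G-G'|\le\delta$ at every point which is $a$-stationary for either, then $|\sigma_a(G)-\sigma_a(G')|\le\Lambda_k\delta/a$.*

**PROOF.** We use induction on $k$, the case $k=0$ being trivial. Setting $\sigma_a(G)=\sigma_1(G/a)$, we need only treat $a=1$. The plan is to find a sublevel set which is long compared with its height. The slope in its long directions is automatically small, and the other directions are handled by induction.

Put
$$F(x)=\min_y\,[G(y)+|x-y|]-\min G.$$
This function is convex and 1-Lipschitz, its minimum is $0$, and $F(x)-|x-o|$ is bounded below. Any $y$ attaining the minimum in its definition is 1-stationary for $G$, and so is any minimizer of $G$. Under the hypothesis of (iii) we therefore have
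$$|F-F'|\le2\delta\quad\text{on }E.\tag{A.1}$$
Suppose $F$ has a subgradient of length less than $1$ at $x$. A minimizing $y$ satisfies $F(x)\ge F(y)+|x-y|$, so $y=x$. Thus $F$, which is nowhere greater than $G-\min G$, equals it at $x$. It follows that $x$ is 1-stationary for $G$. For (i) it is enough to produce such an $x$.

*Construction.* Put
$$e_j=4^{\,j-k-1}\quad(1\le j\le k+1),\qquad R=\frac{1+1/e_1}{e_1},\qquad N=2(k+1)\sqrt{2k}\,R,$$
$$D(t)=\operatorname{diam}\{F\le t\},\qquad\tau=\sup_{t\ge0}\,\bigl(D(t)/N-t\bigr).$$
Since $D(t)-2t$ is bounded above, $0\le\tau<\infty$, and
$$D(t)\le N(t+\tau).\tag{A.2}$$
If $\tau=0$, then $F$ has a unique minimizer, which we take as $\sigma_1(G)$.

Let $\tau>0$. Then $D(\tau)\ge N\tau$. Indeed, convexity gives $D(t)\le tD(\tau)/\tau$ for $t\ge\tau$. If $D(\tau)<N\tau$, the supremum defining $\tau$ would thus be at most $D(\tau)/N<\tau$.

Let $b$ and $\Sigma$ be the mean and covariance of the convex body $Z=\{F\le\tau\}$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $\Sigma/\tau^2$, and put $\lambda_{k+1}=0$. By Theorem A(i), $\lambda_1\ge2kR^2$. Hence at least one of the weights
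$$\omega_j=\min\bigl\{1,\ (\lambda_j-\lambda_{j+1}-R^2)^+/R^2\bigr\},\qquad1\le j\le k,$$
equals $1$. When $\omega_j>0$, the span $V_j$ of the eigenvectors belonging to $\lambda_{j+1},\dots,\lambda_k$ is well defined and has dimension $k-j<k$.

Start with $x_0=b$. If $\omega_j=0$, put $x_j=x_{j-1}$. Otherwise put
$$H_j(v)=F(x_{j-1}+v)+2e_j|v|\quad(v\in V_j),\qquad v_j=\sigma_{e_j}(H_j),\qquad x_j=x_{j-1}+\omega_jv_j .$$
This is possible because $H_j$ is $e_j$-coercive. We define $\sigma_1(G)=x_k$. Every step commutes with similarities, by the induction hypothesis where $\sigma$ is used, so (ii) holds.

*Stationarity.* The case $\tau=0$ is clear, so let $\tau>0$. If $v$ is any $e_j$-stationary point of $H_j$, comparison with $0$ gives
$$F(x_{j-1}+v)+e_j|v|\le F(x_{j-1}).\tag{A.3}$$
By convexity, $F(x_j)+e_j|x_j-x_{j-1}|\le F(x_{j-1})$. Since $F\ge0$ and $F(b)\le\tau$, we obtain, for all $j$ and all such $v$,
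$$F(x_j)\le\tau,\qquad|x_j-b|\le\tau/e_1,\qquad|v|\le\tau/e_1.\tag{A.4}$$

Take $j$ with $\omega_j=1$. Then $x_j$ is $3e_j$-stationary for the restriction of $F$ to $x_j+V_j$. A subgradient of this restriction extends to a subgradient of $F$. So $F$ has a subgradient $g$ at $x_j$ whose component in $V_j$ has length at most $3e_j$.

If $u\perp V_j$ and $|u|=R\tau$, then $b+u\in Z$ by Theorem A(i), because $\lambda_j>R^2$. Hence
$$\langle g,u\rangle\le F(x_j+u)\le F(b+u)+|x_j-b|\le\tau+\tau/e_1=e_1|u|.$$
It follows that $|g|\le\sqrt{10}\,e_j<e_{j+1}\le1$. At each later step $i>j$ we have $|g|<e_i$, so (A.3) permits no movement. Therefore $x_k=x_j$, and (i) is proved.

*The Lipschitz estimate.* By (A.1), $D(t)\le D'(t+2\delta)$, and likewise with $D$ and $D'$ exchanged. So $|\tau-\tau'|\le2\delta$. Both selected points lie in $\{F\le\tau+4\delta\}$, so by (A.2) their distance is at most $N(2\tau+4\delta)$. We may therefore assume $\tau>\Gamma\delta$, where $\Gamma$ is a large constant depending on $k$. In particular $\tau/2\le\tau'\le2\tau$.

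Let $\theta=4\delta/\min(\tau,\tau')$. Shrink $Z$ by the factor $1-\theta$ about a zero of $F$. On the resulting set $F'\le(1-\theta)\tau+2\delta\le\tau'$, so this set lies in $Z'$. The same holds with $Z$ and $Z'$ exchanged. Both bodies have diameter $O(\tau)$, so Theorem A(ii) gives
$$|b-b'|=O(\delta),\qquad\Sigma/\tau^2-\Sigma'/\tau'^2=O(\delta/\tau)$$
in operator norm. Corresponding eigenvalues, and therefore corresponding weights, differ by $O(\delta/\tau)$.

We show by induction on $j$ that $|x_j-x_j'|=O(\delta)$. This is known for $j=0$. If one of $\omega_j,\omega_j'$ is zero, then both are $O(\delta/\tau)$, and by (A.4) both $j$th steps have length $O(\delta)$.

Suppose that both weights are positive. Let $f_i$ and $f_l'$ be unit eigenvectors belonging to $\lambda_i$ and $\lambda_l'$, where $l\le j<i$. Then $\lambda_l'-\lambda_i\ge R^2/2$, and
$$(\lambda_l'-\lambda_i)\langle f_i,f_l'\rangle=\bigl\langle(\Sigma'/\tau'^2-\Sigma/\tau^2)f_i,\ f_l'\bigr\rangle=O(\delta/\tau).$$
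So orthogonal projection into $V_j'$ moves each $v\in V_j$ by $O(\delta/\tau)|v|$. Its polar decomposition provides a linear isometry $U$ of $V_j$ onto $V_j'$ with $|Uv-v|=O(\delta/\tau)|v|$.

By (A.1) and the Lipschitz continuity of $F$, the functions $H_j$ and $H_j'\circ U$ differ by $O(\delta)$ on the ball $|v|\le2\tau/e_1$. By (A.4), this ball contains the $e_j$-stationary points of both. Statements (ii) and (iii) in dimension $k-j$ give $|Uv_j-v_j'|=O(\delta)$. Since $|v_j|=O(\tau)$, it follows that $|\omega_jv_j-\omega_j'v_j'|=O(\delta)$. This completes the induction on $j$, and the case $j=k$ is (iii). ∎
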